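# Optimal Aggregation of Subsampled Minimizers in Statistical Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed estimation when each of $m$ machines holds $n$ samples and reports two vectors: the minimizer of its empirical risk, and the minimizer on a subsample of rate $r$. These are the messages of the subsampled average mixture algorithm of Zhang, Duchi and Wainwright. That algorithm combines them linearly, and when the Hessian is discontinuous its error can be of the same order as that of one machine. We determine how much the messages actually reveal. For convex losses with Lipschitz gradients and strongly convex risk in dimension $d\ge3$, with rates at most $\bar r\in[1/2,1)$, the minimax mean-squared error is of order
$$\frac1n\Big(\frac{1-\bar r}{m}\Big)^{\frac2{d+2}}+\frac1{n\,m^{2/d}}+\frac1{n^2},$$
up to a polylogarithmic factor in the last term only. The optimal server regresses subsample minimizers on full-sample minimizers, composes these regressions across rates, and inverts the result. With rates near one, and for $m$ up to nearly $n^{d/2}$, it removes the logarithmic factors from the best bound we know for one-round protocols with short messages, although it never sees a gradient.

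## 1 Introduction

A common way to fit a model to $N=mn$ samples is to divide them among $m$ machines, minimize the empirical risk on each, and combine the minimizers. This takes one round of communication and treats the local solver as a black box. Zhang, Duchi and Wainwright (2013) analyzed two such methods. The average mixture (AVGM) averages the local minimizers, and has mean-squared error (MSE) $O((mn)^{-1}+n^{-2})$ when the loss has Lipschitz Hessians. The subsampled average mixture (SAVGM) also collects a minimizer computed on a subsample, and uses it to cancel the leading bias under a further smoothness condition.

The same authors gave an example with a discontinuous second derivative on which AVGM has MSE $\Omega(1/n)$ for every $m$. The bias there decays as the inverse square root of the sample size, so SAVGM with a fixed rate does not cancel it either. The example rules out these particular combinations, but it leaves open whether the messages themselves are at fault. We therefore ask: *what is the best estimate that can be formed from the SAVGM messages, and how does its error depend on the subsampling rate?*

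Much is known about the limits of averaging (Shamir et al., 2014; Rosenblatt and Nadler, 2016; Banerjee et al., 2019). Nonlinear aggregation has also been studied. Liu and Ihler (2014) and Wang et al. (2022) rely on a parametric likelihood. Minsker (2019) takes medians of approximately normal local estimators, whereas without a continuous Hessian the local minimizers need not be approximately normal. The strongest guarantee we know for losses with only Lipschitz gradients is due to Salehkaleybar et al. (2021). Their multi-resolution estimator has machines report differences of gradients on nested grids. With messages of $O(d\log N)$ bits, it attains MSE $n^{-1}m^{-2/d}$ times a factor of nearly $\log^8N$, and they show that no protocol with such messages improves on this by more than logarithmic factors. To our knowledge, the information carried by the SAVGM messages has not been studied.

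Our answer has three parts. First, we show that at rate $r=1/2$, a change at the server alone reduces the MSE from $1/n$ to $n^{-1}m^{-2/(d+2)}$. The server regresses the subsample minimizers on the full-sample minimizers, and finds the point at which the regression function equals the AVGM estimate.

Second, we let different machines use different rates and compose the resulting regressions. With rates tending to one, this attains $n^{-1}m^{-2/d}$ for $d\ge3$, with no logarithmic factor. The useful subsamples thus omit very few observations, whereas the theory of SAVGM recommends small rates.

Third, we prove matching lower bounds. The dependence on the largest rate is sharp. Moreover, neither additional subsamples nor resampling with replacement can bring the MSE below order $n^{-2}$, however many machines are used.

## 2 Background and problem set-up

We first specify the class of problems, and then describe the algorithms.

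### 2.1 Empirical risk minimization

Let $f(\cdot;x):\mathbb R^d\to\mathbb R$ be a loss, with $d\ge2$, and let $X\sim P$. We wish to estimate the minimizer $\theta^*$ of the population risk $F_0(\theta)=\mathbb E f(\theta;X)$, which we assume finite.

**Assumption A (Lipschitz gradients).** Each $f(\cdot;x)$ is convex and has an $L$-Lipschitz gradient.

**Assumption B (Strong convexity).** The risk $F_0$ is $\lambda$-strongly convex, and $|\theta^*|\le R$.

**Assumption C (Gradient noise).** We have $\mathbb E\exp(|\nabla f(\theta^*;X)|/G)\le2$ and $\Sigma:=\operatorname{Cov}\nabla f(\theta^*;X)\succeq\sigma^2I$.

Let $\mathcal P$ be the class of pairs $(f,P)$ that satisfy these assumptions with given positive constants. Second derivatives need not exist. Assumption A covers, for example, the ridge-regularized Huber and squared hinge losses with bounded covariates.

Machine $i$ has $n\ge2$ i.i.d. samples, independent across machines. It reports their empirical minimizer $\theta_{1,i}$, and the empirical minimizer $\theta_{2,i}$ of a uniformly random subset of size $\lceil r_in\rceil$. Ties are broken by a fixed measurable rule that ignores the order of the samples, and the machine reports $0$ if no minimizer exists. Writing $\bar\theta_1,\bar\theta_2$ for the two averages, AVGM returns $\bar\theta_1$, and SAVGM with common rate $r$ returns $(\bar\theta_1-r\bar\theta_2)/(1-r)$.

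### 2.2 Regression methods

A *schedule* partitions the machines into groups $j=0,\dots,J$ of sizes $m_j$. It also specifies bandwidths $h_j\in(0,1]$ and scales $\delta_j>0$ with
$$\delta_0^2+\dots+\delta_J^2=1.\tag{1}$$
Put $\Lambda=2G(\sqrt d+2)/\lambda+\sqrt d$.

**Chained subsampling algorithm**

1. Machines in group $j$ subsample at rate $1/(1+\delta_j^2)$.
2. The server sets $u_{-1}(\theta)=\theta$. For $j=0,\dots,J$, it partitions $\mathbb R^d$ into a grid of cubes of side $h_j/\sqrt n$. On each cube, $u_j$ is the average of $u_{j-1}(\theta_{2,i})$ over the machines $i$ of group $j$ whose $\theta_{1,i}$ lies in that cube. If there are none, $u_j$ is the value of $u_{j-1}$ at the center of the cube.
3. Among the centers of level-$J$ cubes within distance $\Lambda/\sqrt n$ of $\bar\theta_1$, the server picks one that minimizes $|u_J(\theta)-\bar\theta_1|$. It returns the projection $\hat\theta$ of this point onto the ball $\{|\theta|\le R\}$.

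When $J=0$, the rate is $1/2$ and the server solves an empirical version of
$$\mathbb E[\theta_2\mid\theta_1=\theta]=\mathbb E[\theta_1].$$
If the regression function were forced to have the form $\theta+\text{constant}$, the solution would be $2\bar\theta_1-\bar\theta_2$, which is SAVGM.

The intuition is as follows. In the unknown coordinates $g(\theta)=\sqrt n\,\Sigma^{-1/2}\nabla F_0(\theta)$, the target $\theta^*$ is the origin, and
$$g(\theta_1)\approx Z,\qquad g(\theta_2)\approx g(\theta_1)+\delta W,\qquad \delta^2=\frac{1-r}r,$$
where $Z,W$ are independent standard Gaussian vectors. Each machine thus shows the server one step of a Gaussian random walk. By (1), a walk that starts at $\theta^*$ and takes one step from each group ends with the law of $\theta_1$. Monotonicity of the gradient implies that no other starting point produces even the same mean. Short steps carry precise local information, so they are taken first, at the finest resolution.

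Inverting the mean of an estimator is the idea behind indirect inference and nonlinear bias correction (Gouriéroux et al., 1993; MacKinnon and Smith, 1998). Those methods simulate from a known model, whereas here the subsamples supply the simulation. Composing fitted conditional expectations is familiar from regression Monte Carlo (Longstaff and Schwartz, 2001). The division of machines among scales follows Salehkaleybar et al. (2021).

**Notation.** We write $|\cdot|$ for the Euclidean norm, $B_\rho$ for the centered ball of radius $\rho$, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. With $\gamma$ the standard Gaussian density, the heat semigroup is $P_tu(z)=\int u(z+\sqrt t\,w)\gamma(w)\,dw$. Constants $c,C>0$, including those in $\asymp$, depend only on $(d,\lambda,L,G,\sigma,R)$.

## 3 Theoretical results

We state the upper bounds for one rate and for several rates, and then the lower bounds. All proofs are in the appendices.

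### 3.1 Bounds for a single subsampling rate

The *one-level schedule* has $J=0$, $\delta_0=1$ and $h_0=m^{-1/(d+2)}$.

**Theorem 1.** *Under Assumptions A–C, if $m^{-1/(d+2)}\ge(\log n)^5/\sqrt n$, the one-level schedule satisfies*
$$\mathbb E|\hat\theta-\theta^*|^2\le\frac{C}{n\,m^{2/(d+2)}}.$$

The machines here do exactly what they do in SAVGM with $r=1/2$. The $\Omega(1/n)$ barrier for that method therefore comes from the linear combination.

### 3.2 Bounds for chained subsampling

We index the remaining schedules by a number $q\in[1,q_{\max}]$, where
$$q_{\max}=m^{2/d}\quad(d\ge3),\qquad q_{\max}=\max\{1,\,m/\log^8(em)\}\quad(d=2).$$
If $q<b_0:=48(d+3)^2$, use the one-level schedule. Otherwise choose integers $b$ and $J$ as follows.

- If $q<2\lceil\log m\rceil$, let $b=\lfloor q\rfloor$ and $J=1$.
- If $q\ge2\lceil\log m\rceil$, let $b=\lceil\log m\rceil$, and let $J\ge2$ be the largest integer with $2^{J-1}b\le q$.

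Then set
$$\delta_0^2=1-\frac1b,\qquad\delta_j^2=\frac{2^{-j}}b\ \ (1\le j<J),\qquad\delta_J^2=\frac{2^{1-J}}b .$$
Group $j\ge1$ has $m_j=\lfloor m/(4(J-j+1)^2)\rfloor\ge1$ machines, and group $0$ has the remaining $m_0\ge m/2$. The bandwidths are $h_j=(\delta_j^2/m_j)^{1/(d+2)}$, except that $h_0=m^{-1/(d+3)}$ when $J=1$. No rate exceeds $q/(q+1)$.

**Theorem 2.** *Under Assumptions A–C, if $(qm)^{-1/(d+2)}\ge(\log n)^5/\sqrt n$, the schedule with parameter $q$ satisfies*
$$\mathbb E|\hat\theta-\theta^*|^2\le\frac{C}{n\,(qm)^{2/(d+2)}}.$$

Taking $q=q_{\max}$ gives the following.

**Corollary 1.** *If $m\le n^{d/2}/(\log n)^{5d}$, chained subsampling attains*
$$\mathbb E|\hat\theta-\theta^*|^2\le\frac C{n\,m^{2/d}}\quad(d\ge3),\qquad\mathbb E|\hat\theta-\theta^*|^2\le\frac{C\log^4(em)}{N}\quad(d=2).$$

The proof is unchanged if messages are clipped to $B_{R+1}$ and rounded to mesh $1/n$, since Lemma 1 below absorbs the rounding. Hence $O(d\log n)$ bits per machine suffice. For messages of order $d\log N$ bits, the MSE bound of Salehkaleybar et al. (2021) is $(\log N)^{8-2/d}/(nm^{2/d})$ for $d\ge3$, and $(\log N)^8/N$ for $d=2$. Corollary 1 improves both. Their result does have wider scope in two respects: it allows degenerate noise, and it places no upper limit on $m$. Theorem 4 shows that the latter is impossible for resampled minimizers.

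### 3.3 Lower bounds

In this section we assume $\lambda,\sigma\le1/2$, $L\ge3$, $G\ge10\sqrt d$ and $R\ge1$, so that $\mathcal P$ contains our examples. The first bound quantifies the role of the rates.

**Theorem 3.** *For any rates $r_1,\dots,r_m\in(0,1)$, every estimator based on $(\theta_{1,i},\theta_{2,i})_{i\le m}$ satisfies*
$$\sup_{\mathcal P}\mathbb E|\hat\theta-\theta^*|^2\ge\frac cn\Big(\sum_{i=1}^m\frac1{1-r_i}\Big)^{-\frac2{d+2}}.$$

Thus Theorem 1 is optimal among all methods whose rates stay bounded away from one.

Zhang et al. (2013) asked whether multiple subsamples, or resampling with replacement, could improve SAVGM. The next theorem limits the possible gain in our class. A *resample* is any multiset of between $1$ and $n$ local samples whose indices are chosen independently of the data.

**Theorem 4.** *If each machine reports the minimizers of $K$ resamples, every estimator based on these reports satisfies*
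$$\sup_{\mathcal P}\mathbb E|\hat\theta-\theta^*|^2\ge c\Big(\frac1{n\,(Km)^{2/d}}+\frac1{n^2}\Big).$$

Both theorems compare two problems. They persist when the server knows the loss, because the index of the problem can be included as a constant coordinate of the sample.

Let $\mathfrak M(\bar r)$ be the minimax MSE over $\mathcal P$, the infimum being over all rates $r_i\le\bar r$ and all estimators based on the pairs. Combining the bounds answers our question.

**Corollary 2.** *For $d\ge3$, $m\ge1$, $n\ge2$ and $\bar r\in[1/2,1)$, put*
$$\psi=\frac1n\Big(\frac{1-\bar r}m\Big)^{\frac2{d+2}}+\frac1{n\,m^{2/d}}.$$
*Then*
$$c\Big(\psi+\frac1{n^2}\Big)\le\mathfrak M(\bar r)\le C\Big(\psi+\frac{\log^{10}n}{n^2}\Big).$$
*The same holds for $d=2$, with the second term of $\psi$ multiplied by $\log^4(em)$ in the upper bound.*

*Proof.* The lower bound follows from Theorem 3, and from Theorem 4 with $K=2$. For the upper bound we may take $n$ large, since the estimator $0$ has MSE at most $R^2$. Let $q(m)=\min\{\bar r/(1-\bar r),q_{\max}(m)\}$ and $h(m)=(q(m)m)^{-1/(d+2)}$. If $h(m)\ge(\log n)^5/\sqrt n$, apply Theorem 2. Otherwise use only $m'$ machines, where $m'<m$ is the largest number meeting this condition. It exists because $h(1)=1$, and it satisfies $h(m')\le Ch(m'+1)\le C(\log n)^5/\sqrt n$. ∎

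### 3.4 Time complexity

Each machine calls its solver twice. The server stores only occupied cubes, and evaluating $u_j$ at a point takes at most $J+1$ table lookups. Step 3 examines $O(h_J^{-d})=O(m)$ centers. For fixed $d$, the server therefore performs $O(m\log(em))$ lookups and vector operations.

## 4 Discussion

Without Hessian smoothness, the SAVGM messages still locate the population minimizer. With rates near one, and until the $n^{-2}$ floor is reached, they match the power of $m$ that is optimal for arbitrary short messages.

Some questions remain. Our bounds leave logarithmic gaps in the floor and in dimension two. The constants may grow quickly with $d$, and we have not tested the method numerically. Finally, the floor in Theorem 4 comes from the integer weights of a resample, so it would be interesting to know whether continuous weights remove it.

## Appendix A. Proof of Theorems 1 and 2

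Theorem 1 is the case $q=1$ of Theorem 2. Put
$$\ell=\log n,\qquad\eta=\ell^4/\sqrt n,\qquad h_*=(qm)^{-1/(d+2)},$$
so that the hypothesis reads $\eta\le h_*/\ell$ and our goal is the bound $Ch_*^2/n$. Since $|\hat\theta-\theta^*|\le2R$, we may assume that $n$ exceeds a large constant. Then $m\le n^{(d+2)/2}$ and $J\le C\ell$. Also $h_J\asymp h_*\ge m^{-1/d}$.

We pass to coordinates in which the messages are nearly Gaussian, control the error of one regression, sum over the levels, and invert.

### A.1 Local coordinates

The map $g=\sqrt n\,\Sigma^{-1/2}\nabla F_0$ is a bijection of $\mathbb R^d$. Define $T(z)=\sqrt n\,(g^{-1}(z)-\theta^*)$. Then $T(0)=0$, and since $\Sigma\preceq4G^2I$,
$$(\sigma/L)|z-z'|\le|T(z)-T(z')|\le(2G/\lambda)|z-z'|.\tag{2}$$
Co-coercivity of $\nabla F_0$ gives $\langle\Sigma^{1/2}z,\,T(z+w)-T(w)\rangle\ge|\Sigma^{1/2}z|^2/L$. Integrating against $\gamma(w)$ yields
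$$|P_1T(z)-P_1T(0)|\ge(\sigma/L)|z|.\tag{3}$$

Every rate in our schedules has the form required by the next lemma, which we prove in Appendix D.

**Lemma 1.** *Let $r=1-t/w$ for integers $1\le t\le(d+3)\ell$ and $w\ge2t$, and let $\delta^2=(1-r)/r$. For large $n$, one can construct $(\theta_1,\theta_2)$ together with standard Gaussian vectors $Z,W$, with $W$ independent of $(Z,\theta_1)$, so that with probability at least $1-Cn^{-d-4}$,*
$$|g(\theta_1)-Z|\le\eta\quad\text{and}\quad|g(\theta_2)-g(\theta_1)-\delta W|\le\eta.$$

Apply this independently to each machine. Set $Y=g(\theta_1)$ if $|g(\theta_1)-Z|\le\eta$, and $Y=Z$ otherwise. Set $Y'=g(\theta_2)$ if $|g(\theta_2)-Y-\delta W|\le\eta$, and $Y'=Y+\delta W$ otherwise. Then
$$|Y-Z|\le\eta,\qquad|Y'-Y-\delta W|\le\eta,\qquad W\text{ is independent of }(Y,Z).\tag{4}$$
Replacing all messages by $(g^{-1}(Y_i),g^{-1}(Y_i'))$ changes the MSE by at most $Cmn^{-d-4}\le Ch_*^2/n$. We make this replacement from now on.

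A *cell* $Q$ of level $j$ is the image under $g$ of a level-$j$ cube, and $z_Q$ is the image of its center. By (2), a cell has diameter at most $Ch_j$ and volume of order $h_j^d$. For $\eta\le h_j$, the $\eta$-neighborhood of its boundary has volume at most $C\eta h_j^{d-1}$.

Define
$$U_j=\sqrt n\,(u_j\circ g^{-1}-\theta^*),\qquad V_j=P_{\delta_0^2+\dots+\delta_j^2}T,\qquad e_j=U_j-V_j,$$
with $U_{-1}=V_{-1}=T$. Each $V_j$ is $C$-Lipschitz, and $V_J=P_1T$. With $\Gamma_j=U_j-P_{\delta_j^2}U_{j-1}$, the semigroup property gives
$$e_j=\Gamma_j+\sum_{i<j}P_{s_{ij}^2}\Gamma_i,\qquad s_{ij}^2=\delta_{i+1}^2+\dots+\delta_j^2.\tag{5}$$
Induction on $j$ shows that $|U_j(z)|\le C(\max\{|z|,\max_i|Y_i'|\}+j+1)$. Fixing $p=d+3$, we obtain the crude bound
$$\|e_j(z)\|_p+\|\Gamma_j(z)\|_p\le C(m+|z|).\tag{6}$$

### A.2 Properties of the schedule

Let $\kappa=1/(8p)$ and $\beta=\sqrt{24p}$. Define radii by
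$$\rho_J=1+2\Lambda L/\sigma,\qquad\rho_{j-1}=\rho_j+\beta\delta_j\sqrt{\log m}.$$

**Lemma 2.** *For every $j$,*
$$ch_*\le h_j\le C\delta_j,\qquad h_j\rho_j\le C,\qquad m_jh_j^{d+2}\ge c\,\delta_j^2e^{\rho_j^2}.\tag{7}$$
*Moreover,*
$$\sum_{j=1}^J\frac{h_{j-1}}{\delta_j}\le C,\qquad\sum_{j=0}^{J-1}h_j^2\Big(\frac1{\delta_{j+1}}+\frac1{\delta_j}+\rho_j\Big)\le Ch_*.\tag{8}$$

*Proof.* The case $J=0$ is immediate. If $J\ge2$, then $\sum_{j\ge1}\delta_j\le C/\sqrt{\log m}$, so all the radii are bounded. If $J=1$, then $b\ge b_0$ gives $\rho_0^2\le C+(\log m)/(d+3)$, while $mh_0^{d+2}=m^{1/(d+3)}$. This proves the last two claims in (7).

Let $\varepsilon=h_*\sqrt q$. Since $q\le q_{\max}$, we have $\varepsilon\le1$, and $\varepsilon\le\log^{-2}(em)$ when $d=2$. For $j\ge1$ and $k=J-j$, we have $\delta_j\asymp2^{k/2}q^{-1/2}$ and $h_j\asymp h_*(2^k(k+1)^2)^{1/(d+2)}$. Hence
$$\frac{h_j}{\delta_j}\asymp\varepsilon\,(k+1)^{\frac2{d+2}}\,2^{-\frac{kd}{2(d+2)}},\qquad\frac{h_j^2}{\delta_j}\asymp h_*\varepsilon\,(k+1)^{\frac4{d+2}}\,2^{-\frac{k(d-2)}{2(d+2)}}.$$
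The first sequence has bounded sum. The second sums to at most $Ch_*$ if $d\ge3$, and to at most $Ch_*\varepsilon J^2\le Ch_*$ if $d=2$. Consecutive scales $\delta_j$ with $j\ge1$ are comparable, so only the terms involving $h_0$ remain.

We have $ch_*\le h_0\le C\delta_1$, $\delta_0\asymp1$, and $1/\delta_1+\rho_0\le C\sqrt{\log m}$. It thus suffices to show $h_0^2\sqrt{\log m}\le Ch_*$. For $J\ge2$, we have $h_0^2\asymp m^{-2/(d+2)}$, while $h_*\ge m^{-1/d}$ if $d\ge3$ and $h_*\ge\log^2(em)/\sqrt m$ if $d=2$. For $J=1$, we have $h_0^2=m^{-2/(d+3)}$ and $h_*\ge c(m\log m)^{-1/(d+2)}$. The inequality holds in each case. ∎

### A.3 Propagation of errors

A regression with bandwidth $h$ has pointwise error of order $h$. The next lemma shows that the later levels smooth this error down to second order in $h$, which is why the number of levels does not appear in the final bound. The proof is in Appendix E.

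**Lemma 3.** *Fix $j$ and write $(h,\delta,\rho)=(h_j,\delta_j,\rho_j)$. Suppose that*
$$\|e_{j-1}(y)\|_p\le\tau\exp\big(\kappa\operatorname{dist}(y,B_\rho)^2/\delta^2\big)\quad\text{for all }y.\tag{9}$$
*Put $a=1+\tau/\delta$ and $\zeta=\eta(1+\tau/h_{j-1})$, with $\tau=0$ and $\zeta=\eta$ when $j=0$. Then:*

(i) *For $|z|\le\rho$, we have $\|\Gamma_j(z)\|_p\le C(ah+\zeta)$.*

(ii) *For $0<s\le1$ and $|z|\le\rho-\beta s\sqrt{\log m}$, we have*
$$\|P_{s^2}\Gamma_j(z)\|_p\le C\big[ah^2(s^{-1}+\delta^{-1}+\rho)+\zeta+m^{-2}\big].$$

Define $M_j=1+h_j^{-1}\sup_{|z|\le\rho_j}\|e_j(z)\|_p$. We claim that (9) holds at level $j\ge1$ with $\tau=CM_{j-1}h_{j-1}$. This is clear for $|y|\le\rho_{j-1}$. Otherwise $x=\operatorname{dist}(y,B_{\rho_j})/\delta_j$ exceeds $\beta\sqrt{\log m}$. Since $\kappa\beta^2=3$, we get $e^{\kappa x^2}\ge cm^2(1+x)$. Then (6) gives $\|e_{j-1}(y)\|_p\le Cm(1+x)\le Cm^{-1}e^{\kappa x^2}$, and $m^{-1}\le Ch_{j-1}$.

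At level $i\ge1$ we therefore have $a\le1+CM_{i-1}h_{i-1}/\delta_i$ and $\zeta\le C\eta M_{i-1}$. Now fix $|z|\le\rho_j$. Apply part (i) to the first term of (5), and part (ii) to the others. This is allowed because $\rho_j\le\rho_i-\beta s_{ij}\sqrt{\log m}$. Using $s_{ij}\ge\delta_{i+1}$ and (8), and dividing by $h_j\ge ch_*$, we find
$$M_j\le C+C\sum_{i=1}^j\Big(\frac{h_{i-1}}{\delta_i}+\frac\eta{h_*}\Big)M_{i-1}.$$
The coefficients have bounded sum, by (8) and $J\eta/h_*\le C$. The discrete Gronwall inequality gives $M_J\le C$, that is,
$$\sup_{|z|\le\rho_J}\|U_J(z)-P_1T(z)\|_p\le Ch_*.\tag{10}$$

### A.4 Inversion

Let $\bar U=\sqrt n(\bar\theta_1-\theta^*)=m^{-1}\sum_iT(Y_i)$. By (2) and (4),
$$\|\bar U-P_1T(0)\|_p\le C(m^{-1/2}+\eta)\le Ch_*.$$
Set $\Xi(z)=|U_J(z)-P_1T(z)|+|\bar U-P_1T(0)|$. By (10), $\|\Xi(z)\|_p\le Ch_*$ on $B_{\rho_J}$.

The event $\mathcal E=\{m^{-1}\sum_i|Z_i|\le\sqrt d+1\}$ fails with probability at most $e^{-m/2}$, by Gaussian concentration. On $\mathcal E$ we have $|\bar U|\le\Lambda-\sqrt d$. Hence all candidates of step 3 lie in $B_{\rho_J}$ in local coordinates, and they include the center $z_0$ of the cell containing $0$. Let $\hat z$ be the selected center. By (3) and the minimality of $\hat z$,
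$$(\sigma/L)|\hat z|\le\Xi(\hat z)+|U_J(z_0)-\bar U|\le\Xi(\hat z)+\Xi(z_0)+Ch_*.$$
With $c_0=\sigma/(2L)$, it follows that
$$c_0|\hat z|\le\max_z\big(\Xi(z)-c_0|z|\big)_++\Xi(z_0)+Ch_*,$$
where $z$ ranges over the level-$J$ centers in $B_{\rho_J}$. These centers are $ch_*$-separated and $p-2>d$, so
$$\mathbb E\max_z\big(\Xi(z)-c_0|z|\big)_+^2\le\sum_z\mathbb E\big[\Xi(z)^2\mathbf 1\{\Xi(z)>c_0|z|\}\big]\le Ch_*^2\sum_z\min\{1,(h_*/|z|)^{p-2}\}\le Ch_*^2.$$
By (2), and since the final projection cannot increase the error, $n\,\mathbb E[|\hat\theta-\theta^*|^2\mathbf 1_{\mathcal E}]\le Ch_*^2$.

We always have $\sqrt n|\hat\theta-\theta^*|\le|\bar U|+\Lambda$, which has a bounded fourth moment. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $Ce^{-m/4}\le Ch_*^2$. ∎

## Appendix B. Proof of Theorem 3

We build two problems whose local coordinates have different zeros but the same Jacobian determinant. The determinants then cancel in the likelihood ratio. Let $A=\operatorname{diag}(1,2,1,\dots,1)$.

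**Lemma 4.** *There are gradient fields $v_0,v_1\in C^1\cap L^2(\mathbb R^d;\mathbb R^d)$, with $|v_\iota|\le1/20$ and $\|Dv_\iota\|_{\rm op}\le1/20$, such that*
$$g_0(x)=x+v_0(x)\quad\text{and}\quad g_1(x)=x+A^{-1}v_1(x)$$
*satisfy $\det Dg_0\equiv\det Dg_1$ and have distinct zeros.*

*Proof.* Let $s=d+2$. The Sobolev space $H^s$ embeds in $C_b^2$, and $H^{s-1}$ is an algebra. Let $\mathcal X$ be the space of curl-free fields in $H^s$. Let $\mathcal Y$ be the space of real functions with finite norm
$$\|\phi\|_{\mathcal Y}^2=\int|\hat\phi(\omega)|^2\,|\omega|^{-2}(1+|\omega|^2)^s\,d\omega.$$
Put $\mathcal D(v)=\det(I+Dv)-1$. The Piola identity gives
$$\mathcal D(v)=\operatorname{div}\int_0^1\operatorname{adj}(I+tDv)\,v\,dt.$$
Hence the part of $\mathcal D(v)$ of degree $k$ is the divergence of a field with $L^2$ norm at most $C\|v\|_{H^s}^k$. By the algebra property, its $H^{s-1}$ norm obeys the same bound. These two facts control its low and high frequencies respectively. So $\mathcal D:H^s\to\mathcal Y$ is a continuous polynomial map, with derivative $\operatorname{div}$ at $0$.

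The Fourier transform of a field in $\mathcal X$ is parallel to $\omega$, and $\omega^\top A^{-1}\omega\asymp|\omega|^2$. Therefore $v\mapsto\operatorname{div}(A^{-1}v)$ is an isomorphism from $\mathcal X$ onto $\mathcal Y$.

Choose $\varphi\in C_c^\infty$ equal to $x_1x_2^2/2$ near $0$, and set
$$w_0=\nabla\operatorname{div}(A^{-1}\nabla\varphi),\qquad w_1=\nabla\operatorname{div}(\nabla\varphi).$$
Then $\operatorname{div}w_0=\operatorname{div}(A^{-1}w_1)$. Take $v_0=tw_0$. For small $t$, the inverse function theorem gives $v_1=tw_1+O(t^2)$ in $\mathcal X$ with $\mathcal D(A^{-1}v_1)=\mathcal D(v_0)$. The zeros of $g_0$ and $g_1$ are $-tw_0(0)+O(t^2)$ and $-tA^{-1}w_1(0)+O(t^2)$. Their first coordinates are $-t/2+O(t^2)$ and $-t+O(t^2)$. A small fixed $t>0$ gives the lemma. ∎

For $h\in(0,1]$, put $G_\iota(\theta)=h\,g_\iota(\sqrt n\,\theta/h)$, and let $A_0=I$, $A_1=A$. The field $A_\iota G_\iota/\sqrt n$ is the gradient of a function $\Phi_\iota$ with $\frac12I\preceq\nabla^2\Phi_\iota\preceq3I$. Consider the problems
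$$f_\iota(\theta;x)=\Phi_\iota(\theta)-\langle A_\iota x,\theta\rangle,\qquad X\sim N(0,I).$$
Both lie in $\mathcal P$, and their minimizers are at least $ch/\sqrt n$ apart. A sample with mean $\bar x$ has empirical minimizer $G_\iota^{-1}(\sqrt n\,\bar x)$.

Fix a machine with subsample size $k=\lceil rn\rceil<n$, and put $\delta^2=(n-k)/k$. Its message is $(G_\iota^{-1}(Z),G_\iota^{-1}(Z+\delta W))$, where $y=(Z,W)$ is standard Gaussian in $\mathbb R^{2d}$. Apply the bijection $G_0$ to both components. Under problem $0$, the result has the density $\pi(z,z')$ of $(Z,Z+\delta W)$. The map $S=G_1\circ G_0^{-1}$ has unit Jacobian, so under problem $1$ the density is $\pi(Sz,Sz')$.

The displacement
$$b(z)=Sz-z=h\,(A^{-1}v_1-v_0)\big(g_0^{-1}(z/h)\big)$$
is bounded by $h$, is $1/8$-Lipschitz, and satisfies $\int|b|^2\le Ch^{d+2}$. Put
$$\Delta=\Big(b(Z),\ \frac{b(Z+\delta W)-b(Z)}\delta\Big),$$
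so that $|\Delta|\le1+|y|/8$. Using $|e^x-1|\le|x|e^{x_+}$, the squared Hellinger distance between the two laws is
$$\mathbb E\big(e^{-\langle y,\Delta\rangle/2-|\Delta|^2/4}-1\big)^2\le C\,\mathbb E\big[|\Delta|^2e^{|y|^2/4}\big]\le C(1+\delta^{-2})h^{d+2}.$$
In the last step we integrated over $Z$ first and used $\gamma(z)e^{|z|^2/4}\le1$.

Since $n-k=\lfloor(1-r)n\rfloor\ge1$, we have $1+\delta^{-2}=n/(n-k)\le2/(1-r)$. If $k=n$, the message is a function of $Z$ alone, and the same calculation gives $Ch^{d+2}$.

The squared Hellinger distance for all the messages is thus at most $Ch^{d+2}\sum_i(1-r_i)^{-1}$. Take $h=c\,(\sum_i(1-r_i)^{-1})^{-1/(d+2)}$, with $c$ small enough that the total variation distance is at most $1/2$. Le Cam's two-point method gives the lower bound $ch^2/n$. ∎

## Appendix C. Proof of Theorem 4

We prove the two terms separately. In both cases $f_\iota(\theta;x)=\Phi_\iota(\theta)-\langle x,\theta\rangle$ with $\Phi_0(\theta)=|\theta|^2/2$. The minimizer of a resample with mean $\bar x$ solves $\nabla\Phi_\iota(\theta)=\bar x$.

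**First term.** Let $X\sim N(0,I)$. Take a smooth $\chi$ supported in $B_1$, with $\|\nabla^2\chi\|_{\rm op}\le1/2$ and $\nabla\chi(0)\ne0$. For $h\le1$, put
$$\Phi_1(\theta)=\Phi_0(\theta)+(h^2/n)\,\chi(\sqrt n\,\theta/h).$$
Both problems lie in $\mathcal P$, and their minimizers are $ch/\sqrt n$ apart. A resample has the same minimizer in both problems unless $|\sqrt n\,\bar x|\le h$. Given the indices, $\sqrt n\,\bar x$ is Gaussian with covariance at least $I$, so this event has probability at most $Ch^d$. For $h=c(Km)^{-1/d}$, all reports agree with probability at least $1/2$. Le Cam's method gives the bound $ch^2/n$.

**Second term.** Let $X$ have independent $\pm1$ coordinates, the first with mean $1/(2n)$ and the others with mean $0$. Take a smooth $\chi$ supported in $(0,1)$, with $|\chi''|\le1/2$ and $\chi'(1/2)\ne0$. Writing $\theta^{(1)}$ for the first coordinate, put
$$\Phi_1(\theta)=\Phi_0(\theta)+n^{-2}\chi(n\theta^{(1)}).$$
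Again both problems lie in $\mathcal P$. The number $\bar x^{(1)}$ is a fraction with denominator at most $n$, so it never lies in $(0,1/n)$. Every resample therefore has minimizer $\bar x$ in both problems, and the reports always agree.

The population minimizers have first coordinates $1/(2n)$ and $t/n$, where $t+\chi'(t)=1/2$. As $t\ne1/2$, they are $c/n$ apart. ∎

## Appendix D. Proof of Lemma 1

We use two known results. The first combines Zaitsev (1987) with the Strassen–Dudley theorem; see Berthet and Mason (2006, inequality (1.1)).

**Coupling inequality.** *A sum $S$ of independent centered vectors in $\mathbb R^d$, each of norm at most $b$, can be coupled with a centered Gaussian vector $S'$ of the same covariance so that, for a given $x>0$,*
$$\mathbb P(|S-S'|>x)\le C_d\,e^{-c_dx/b}.$$

The coupling may also be constructed conditionally, by the conditional Strassen–Dudley theorem (Monrad and Philipp, 1991). The second result is the Marcinkiewicz–Zygmund inequality: for independent centered Euclidean vectors and $k\ge2$,
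$$\Big\|\sum_iX_i\Big\|_k\le C\sqrt k\,\Big(\sum_i\|X_i\|_k^2\Big)^{1/2}.\tag{11}$$

Below, "with high probability" means with probability at least $1-Cn^{-d-4}$. Let $\xi_l=-\Sigma^{-1/2}\nabla f(\theta^*;X_l)$. These vectors are centered and sub-exponential, with covariance $I$.

**Linearization.** Let $\hat F$ be the empirical risk of $k\in[n/2,n]$ samples. By Bernstein's inequality, $|\nabla\hat F(\theta^*)|\le\lambda\varrho/2$ with high probability, where $\varrho=C\sqrt{\ell/n}$. Put
$$\Delta(\theta)=(\nabla\hat F-\nabla F_0)(\theta)-\nabla\hat F(\theta^*).$$
For $|\theta-\theta^*|\le\varrho$, this is an average of independent centered vectors of norm at most $2L\varrho$, and it is $2L$-Lipschitz in $\theta$. Hoeffding's inequality on a $(\varrho/\sqrt n)$-net shows that $|\Delta|\le C\ell/n$ on this ball, with high probability.

For large $n$, it follows that $\langle\nabla\hat F(\theta),\theta-\theta^*\rangle>0$ on the boundary of the ball. By convexity, minimizers of $\hat F$ exist and lie inside it. Any such minimizer $\tilde\theta$ satisfies $\nabla F_0(\tilde\theta)=-\nabla\hat F(\theta^*)-\Delta(\tilde\theta)$, so
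$$g(\tilde\theta)=\frac{\sqrt n}k\sum_l\xi_l+O(\ell/\sqrt n),\tag{12}$$
where the sum is over the $k$ samples.

**Construction of $Z$.** Truncate the $\xi_l$ at norm $C\ell$. With high probability none of them changes, and the mean and covariance change by $O(1/n)$. The coupling inequality gives a standard Gaussian $Z$ within $C\ell^2/\sqrt n$ of $n^{-1/2}\sum_{l\le n}\xi_l$, with high probability. Together with (12), this proves the first bound.

**Construction of $W$.** The samples are i.i.d., so any data-independent way of deleting $n-\lceil rn\rceil=\lfloor tn/w\rfloor$ of them gives the same law of $(\theta_1,\theta_2)$. Form $\lfloor n/w\rfloor$ blocks of $w$ indices, and delete $t$ indices uniformly from each block, independently. Make the remaining deletions, of which there are fewer than $t$, among the leftover indices.

Let $I_l$ indicate that index $l$ is deleted. By (12), with high probability,
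$$g(\theta_2)-g(\theta_1)=\frac1{r\sqrt n}\sum_l(1-r-I_l)\,\xi_l+O(\ell/\sqrt n).$$
On each block, and on the leftover set, $\sum|1-r-I_l|\le2t$. When $\max_l|\xi_l|\le C\ell$, each of these sets therefore contributes at most $C\ell^2/\sqrt n$ to the right side.

Given the data, the contributions of the full blocks are independent and centered. Their total covariance is
$$M=\frac t{rn}\sum_B\hat S_B,$$
where $\hat S_B$ is the unbiased sample covariance of the $\xi_l$ in block $B$. We have $\mathbb E\hat S_B=I$ and $\|\hat S_B\|_k\le Ck^2$. Inequality (11) with $k\asymp\ell$, followed by Markov's inequality, shows that with high probability
$$\Big\|\sum_B\hat S_B-\frac nwI\Big\|_{\rm op}\le C\ell^{5/2}\sqrt{n/w}.$$
Since $\delta^2=t/(rw)$,
$$\|M^{1/2}-\delta I\|_{\rm op}\le\delta^{-1}\|M-\delta^2I\|_{\rm op}\le C\sqrt t\,\ell^{5/2}/\sqrt n\le C\ell^3/\sqrt n.$$

Apply the coupling inequality conditionally on the data and $Z$. We obtain a conditionally standard Gaussian $W$ such that the total contribution of the full blocks is within $C\ell^3/\sqrt n$ of $M^{1/2}W$, with high probability. If $\max_l|\xi_l|>C\ell$, simply draw $W$ independently. In either case $W$ is independent of the data and $Z$. Since $|W|\le C\sqrt\ell$ with high probability, the total error is at most $C\ell^{7/2}/\sqrt n\le\eta$. ∎

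## Appendix E. Proof of Lemma 3

Write $u=U_{j-1}$, $v=V_{j-1}$, $e=u-v$ and $H=P_{\delta^2}u$. The random function $u$ is independent of the machines in group $j$. Let $\mathbb E'$ denote expectation over one such machine with $u$ held fixed.

Consider only cells $Q$ of level $j$ that meet $B_\rho$. Let $\hat U_Q$ be the value of $U_j$ on $Q$, let $\bar H_Q$ be the Lebesgue average of $H$ over $Q$, and put
$$\mu_Q=\mathbb E'[u(Y')\mid Y\in Q].$$
We bound the bias $\mu_Q-\bar H_Q$ and the sampling error $\hat U_Q-\mu_Q$ in turn, using Minkowski's integral inequality throughout.

**Preliminaries.** If $z$ is within $C\delta$ of $B_\rho$ and $|y-z-\delta w|\le C\delta$, then (9) gives
$$\|e(y)\|_p\le C\tau e^{2\kappa|w|^2}.\tag{13}$$
Since $2\kappa p=1/4$, the $p$th power of the right side is $\gamma$-integrable. We also have $\nabla P_{\delta^2}e(z)=\delta^{-1}\int e(z+\delta w)w^\top\gamma(w)\,dw$, and $v$ is $C$-Lipschitz. Therefore, for $z,z'$ within $C\delta$ of $B_\rho$,
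$$\|H(z)-H(z')\|_p\le Ca|z-z'|.\tag{14}$$

On the $\eta$-neighborhood of $Q$, the density $\gamma$ varies by a factor of at most $1+Ch\rho$. The events $\{Y\in Q\}$ and $\{Z\in Q\}$ differ only when $Z$ is within $\eta$ of $\partial Q$, which has probability at most $C(\eta/h)\mathbb P(Z\in Q)$. Since $\eta/h\le C/\ell$ is small, two facts follow.

- (a) The law of $Z$ given $Y\in Q$ is within $C(\eta/h+h\rho)$ of the uniform law on $Q$, in total variation.
- (b) The number $N_Q$ of group-$j$ machines with $Y_i\in Q$ is binomial, with mean at least $cm_jh^de^{-\rho^2}\ge c\delta^2/h^2$ by (7).

**Bias.** We first replace $Y'$ by $y=Y+\delta W$. For $j=0$ this changes $u$ by at most $C\eta$. For $j\ge1$, the function $u$ is constant on cells of level $j-1$. So $u(Y')=u(y)$ unless $y$ is within $\eta$ of the boundary of such a cell, and in that case
$$|u(Y')-u(y)|\le C\eta+|e(Y')|+|e(y)|.$$
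By (8), $h_{j-1}\le C\delta$. Hence, given $Y$, the exceptional values of $W$ occupy volume at most $C\eta/h_{j-1}$ in each unit cube. Summing (13) against $\gamma$ over unit cubes, and using the independence of $W$ and $Y$, we get
$$\big\|\mu_Q-\mathbb E'[H(Y)\mid Y\in Q]\big\|_p\le C\zeta.$$
By (14), replacing $H(Y)$ by $H(Z)$ costs $Ca\eta$. By (14) and (a), passing to the uniform law on $Q$ then costs $Cah(\eta/h+h\rho)$. Since $a\eta\le C\zeta$,
$$\|\mu_Q-\bar H_Q\|_p\le C(\zeta+a\rho h^2).\tag{15}$$

**Sampling error.** On $\{Y\in Q\}$ we have $|v(Y')-v(z_Q)|\le C\delta(1+|W|)$. Put $s_Q=\mathbb E'[|u(Y')-\mu_Q|^p\mid Y\in Q]^{1/p}$. Then (13) gives
$$\|s_Q\|_p+\|u(z_Q)-\mu_Q\|_p\le C(\delta+\tau)=Ca\delta.$$
By (b) and the Chernoff bound,
$$\big\|N_Q^{-1}\mathbf 1\{N_Q>0\}\big\|_{p/2}+\mathbb P(N_Q=0)^{1/p}\le Ch^2/\delta^2.$$

Let $\pi_Q\ge0$ be deterministic weights with sum at most one. Condition on $u$ and on the cell containing each $Y_i$. The variables $u(Y_i')-\mu_Q$, for $Y_i\in Q$, are then independent and centered. By (11), the occupied cells contribute to $\sum_Q\pi_Q(\hat U_Q-\mu_Q)$ a term with conditional $L^p$ norm at most
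$$C\Big(\sum_Q\pi_Q^2s_Q^2N_Q^{-1}\mathbf 1\{N_Q>0\}\Big)^{1/2}.$$
Remove the conditioning by the triangle inequality in $L^{p/2}$, using the independence of $s_Q$ and $N_Q$. An empty cell has $\hat U_Q=u(z_Q)$, and we bound these terms by the triangle inequality in $L^p$. Altogether,
$$\Big\|\sum_Q\pi_Q(\hat U_Q-\mu_Q)\Big\|_p\le Cah\Big(\sum_Q\pi_Q^2\Big)^{1/2}+\frac{Cah^2}\delta.\tag{16}$$

**Part (i).** For $z\in Q$, write
$$\Gamma_j(z)=(\hat U_Q-\mu_Q)+(\mu_Q-\bar H_Q)+(\bar H_Q-H(z)).$$
Apply (16) with a single unit weight, then (15) and (14), and use $h\le C\delta$ and $h\rho\le C$.

**Part (ii).** Let $\phi$ be the $N(z,s^2I)$ density. Let $\pi_Q=\int_Q\phi$, and let $\bar\phi_Q$ be the average of $\phi$ on $Q$. The cells that miss $B_\rho$ have total $\phi$-mass at most $\mathbb P(|W|>\beta\sqrt{\log m})\le Cm^{-\beta^2/4}$. By (6) and the Cauchy–Schwarz inequality, they contribute at most $Cm^{-2}$. For every other cell,
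$$\int_Q\phi\,\Gamma_j=\pi_Q(\hat U_Q-\mu_Q)+\pi_Q(\mu_Q-\bar H_Q)+\int_Q(\phi-\bar\phi_Q)(\bar H_Q-H).$$

We sum the three terms over $Q$. Since $d\ge2$,
$$\sum_Q\pi_Q^2\le\max_Q\pi_Q\le\min\{1,C(h/s)^d\}\le C(h/s)^2.$$
So (16) bounds the first sum by $Cah^2(s^{-1}+\delta^{-1})$. Inequality (15) bounds the second by $C(\zeta+a\rho h^2)$. For the third, (14) gives $\|\bar H_Q-H(y)\|_p\le Cah$ for $y\in Q$, while
$$\sum_Q\int_Q|\phi-\bar\phi_Q|\le Ch^{-d}\int_{|y|\le Ch}\int|\phi(x+y)-\phi(x)|\,dx\,dy\le Ch/s.$$
The third sum is therefore at most $Cah^2/s$. Adding these bounds proves part (ii). ∎

## References

M. Banerjee, C. Durot and B. Sen (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Annals of Statistics* 47.

P. Berthet and D. M. Mason (2006). Revisiting two strong approximation results of Dudley and Philipp. *IMS Lecture Notes–Monograph Series* 51, 155–172.

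C. Gouriéroux, A. Monfort and E. Renault (1993). Indirect inference. *Journal of Applied Econometrics* 8.

Q. Liu and A. Ihler (2014). Distributed estimation, information loss and exponential families. *Advances in Neural Information Processing Systems* 27.

F. A. Longstaff and E. S. Schwartz (2001). Valuing American options by simulation: a simple least-squares approach. *Review of Financial Studies* 14.

J. G. MacKinnon and A. A. Smith (1998). Approximate bias correction in econometrics. *Journal of Econometrics* 85.

S. Minsker (2019). Distributed statistical estimation and rates of convergence in normal approximation. *Electronic Journal of Statistics* 13.

D. Monrad and W. Philipp (1991). Nearby variables with nearby conditional laws and a strong approximation theorem for Hilbert space valued martingales. *Probability Theory and Related Fields* 88.

J. D. Rosenblatt and B. Nadler (2016). On the optimality of averaging in distributed statistical learning. *Information and Inference* 5.

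S. Salehkaleybar, A. Sharifnassab and S. J. Golestani (2021). One-shot federated learning: theoretical limits and algorithms to achieve them. *Journal of Machine Learning Research* 22. Bounds are quoted from arXiv:1905.04634.

O. Shamir, N. Srebro and T. Zhang (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *International Conference on Machine Learning*.

Y. Wang, Z. Zhu and X. He (2022). ReBoot: distributed statistical learning via refitting bootstrap samples. arXiv:2207.09098.

A. Yu. Zaitsev (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probability Theory and Related Fields* 74.

Y. Zhang, J. C. Duchi and M. J. Wainwright (2013). Communication-efficient algorithms for statistical optimization. *Journal of Machine Learning Research* 14. arXiv:1209.4129.
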